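# The Number of Gains Needed for Stationary State Estimation Over Multiple Markovian Packet Drop Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary jump estimator that receives $m$ scalar measurements over independent Markovian packet drop channels may use a different gain for each of the $2^m$ arrival patterns. This paper asks how many distinct gains are needed for mean-square (MS) stability. In the worst case over MS detectable systems, the answer is exactly $2^{m-1}$, for all failure and recovery rates in $(0,1)$. We then relate the number $G\le 2^m$ of gains to the topological entropy of the system, for rates bounded away from $0$ and $1$. Whatever the sensors and the system order, $G$ gains tolerate an entropy of at most $O(m\ln(mG))$. With suitably chosen sensors, an entropy of order $m\ln(2+G/m)$ is attained. The limit is therefore $\Theta(m\ln G)$ when $G\ge m^{1+\epsilon}$ with $\epsilon>0$ fixed, against $\Theta(m)$ for a single gain. For memoryless channels, $o(m/\ln^3m)$ gains tolerate asymptotically no more entropy than one gain does.

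## 1 Introduction

When measurements are lost at random, the gain of the Kalman filter depends on the whole loss history and has to be computed online [1,2]. Jump estimators avoid this by reading the gain from a precomputed table [3,4]. With several channels, the size of that table becomes the main obstacle.

Xu, Gu, Gupta and Tang [5] study $m$ independent Markovian channels and give two designs. Their optimal stationary estimator stores $2^m$ gains. Their locally optimal estimator stores one block diagonal gain, obtained from a Wonham decomposition, and is stable under a decoupled sufficient condition. It is natural to ask what lies between the two. Does a large table merely reduce the error variance, or is it needed for stability? If it is needed, how large must it be?

The closest earlier work treats the table size as a design parameter. Dolz et al. [6,7] let several reception patterns share a gain and compare the resulting estimators numerically. Costa and de Saporta [8] trade precomputation for accuracy by clustering the modes of a Markov jump linear system. To our knowledge, this literature gives no lower bound on the number of gains that grows with $m$ and holds for every grouping of the modes.

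Fundamental limits are known for a single gain over memoryless channels. For one channel, the critical loss rate is determined by the topological entropy [9,10]. For parallel channels, the entropy must be smaller than the sum of the channel capacities, and this suffices if the capacities can be allocated [11,12]. These limits are additive over the channels. We show that large tables break additivity, and we determine by how much.

The paper makes three contributions.

1. For any failure and recovery rates in $(0,1)$, the largest number of gains that an MS detectable system can require is exactly $2^{m-1}$ (Theorem 1).
2. For rates bounded away from $0$ and $1$, a system of entropy $h$ requires at least $e^{\Omega(h/m)}/(2m)$ gains, whatever its sensors (Theorem 2). Conversely, $m\,e^{O(1+h/m)}$ gains suffice for a cyclic system with suitably chosen sensors, under size conditions that are necessary up to constants (Theorem 3). Thus a single gain tolerates entropy $\Theta(m)$, polynomially many gains tolerate $O(m\ln m)$, and the maximal order $m^2$ requires exponentially many.
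3. For memoryless channels with rates bounded in the same way, the additive limit holds, with its exact leading constant, for all tables of size $o(m/\ln^3m)$ (Theorem 4).

Section 2 formulates the problem. Section 3 treats the worst case, and Section 4 treats the dependence on entropy. An example and conclusions are given in Sections 5 and 6. Two technical lemmas are proved in the Appendix.

We write $X'$ for the transpose, $X^\dagger$ for the pseudoinverse, $\rho(X)$ for the spectral radius, $\mathrm{sv}_j(X)$ for the $j$th largest singular value, and $\|X\|_F$ for the Frobenius norm. Inequalities between symmetric matrices refer to the semidefinite order. For binary vectors, $|s|$ is the number of ones and $|s-t|$ is the Hamming distance. Finally, $\ln^+x=\ln\max\{x,1\}$.

## 2 Stationary Estimator With a Table of Gains

As in [5], the system is

$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k),$$

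where $A\in\mathbb R^{n\times n}$, $C\in\mathbb R^{m\times n}$, $m\ge2$, and $w,v$ are white noises. The estimator observes the mode $\gamma(k)\in\{0,1\}^m$ and receives $\Gamma_{\gamma(k)}y(k)$, where $\Gamma_s=\mathrm{diag}\{s_1,\dots,s_m\}$. The components of $\gamma(k)$ are independent Markov chains with failure and recovery rates

$$p_i=\Pr\{\gamma_i(k+1)=0\mid\gamma_i(k)=1\},\qquad q_i=\Pr\{\gamma_i(k+1)=1\mid\gamma_i(k)=0\}.$$

Fix $\eta\in(0,1/2]$ such that $\eta\le p_i,q_i\le1-\eta$ for all $i$, and put $\kappa=1/\eta$. **The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\eta$**, unless stated otherwise. The channels are *memoryless* if $p_i+q_i=1$ for all $i$.

Let $p(t,s)$ be the probability of a transition from mode $t$ to mode $s$, and let $\mu$ be the stationary law. Each $p(t,\cdot)$ is a product measure with marginals in $[\eta,1-\eta]$. Two-state chains are reversible, so $\mu(t)p(t,s)=\mu(s)p(s,t)$.

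A *$G$-table* consists of gains $L_1,\dots,L_G\in\mathbb R^{n\times m}$ and an arbitrary map $\sigma:\{0,1\}^m\to\{1,\dots,G\}$. It defines the estimator

$$\hat x(k+1)=A\hat x(k)+L_{\sigma(\gamma(k))}\Gamma_{\gamma(k)}\,[y(k)-C\hat x(k)].$$

Without the noise terms, the estimation error obeys

$$e(k+1)=F_{\gamma(k)}e(k),\qquad F_s=A-L_{\sigma(s)}\Gamma_sC. \tag{1}$$

**Definition 1.** A table is *stabilizing* if (1) is MS stable. The least size of a stabilizing table is denoted by $G^\star(C,A)$.

The system is MS detectable in the sense of [5] exactly when some table is stabilizing. By [4, Theorem 3.9] and reversibility, (1) is MS stable if and only if there are matrices $Z(t)>0$ such that

$$Z(t)>\sum_s p(t,s)F_sZ(s)F_s'\qquad\text{for all }t. \tag{2}$$

In that case they can be chosen to satisfy

$$Z(t)=I+\sum_s p(t,s)F_sZ(s)F_s'. \tag{3}$$

Our lower bounds use the following lemma, which restricts (3) to subspaces without changing $\sigma$.

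**Lemma 1.** *Let $Z(\cdot)>0$ solve (3). For $J$ of full column rank, put $Z_J(t)=(J'Z(t)^{-1}J)^{-1}$.*

*(i) $Z_J(s)\le\kappa^{|s-t|}Z_J(t)$ for all $s,t$. For memoryless channels, $Z_J$ is constant.*

*(ii) If $AJ=\tilde J\tilde A$ with $\tilde J$ of full column rank, then there are matrices $L_{t,g}$ such that*

$$Z_{\tilde J}(t)\ge\sum_sp(t,s)\tilde F_{t,s}Z_J(s)\tilde F_{t,s}',\qquad \tilde F_{t,s}=\tilde A-L_{t,\sigma(s)}\Gamma_sCJ.$$

**Proof.** Changing one bit of $t$ changes each $p(t,s)$ by a factor of at most $\kappa$. For memoryless channels it does not change $p(t,s)$ at all. Part (i) follows from (3), because $Z\mapsto Z_J$ is monotone and homogeneous.

For (ii), the matrix $Z^{-1/2}JZ_JJ'Z^{-1/2}$ is an orthogonal projector, so $Z(s)\ge JZ_J(s)J'$. The matrix $T_t=Z_{\tilde J}(t)\tilde J'Z(t)^{-1}$ satisfies $T_t\tilde J=I$ and $T_tZ(t)T_t'=Z_{\tilde J}(t)$. Multiply (3) by $T_t$ on the left and by $T_t'$ on the right, and set $L_{t,g}=T_tL_g$. ∎

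## 3 Worst-Case Number of Gains

Two complementary modes use disjoint columns of a gain, so they can always share one. In general, no further saving is possible.

**Theorem 1.** *For any rates $p_i,q_i\in(0,1)$, the maximum of $G^\star(C,A)$ over all MS detectable systems with $m$ sensors, of any order, is $2^{m-1}$.*

**Proof.** Let $s$ and $\bar s$ be complementary modes. Using $L_{\sigma(s)}\Gamma_s+L_{\sigma(\bar s)}\Gamma_{\bar s}$ in both modes leaves $F_s$ and $F_{\bar s}$ unchanged. Hence $G^\star\le2^{m-1}$. The lower bound takes four steps.

*Step 1: the sensors.* Choose $C_0\in\mathbb R^{m\times m}$, with rows $c_i$, such that $C_0C_0'=I+\mathbf 1\mathbf 1'$, where $\mathbf 1$ is the all-ones vector. Let $\Pi_s$ be the orthogonal projector onto $\ker\Gamma_sC_0$. Since $\Pi_0=I$, we can define $B=(\sum_s\mu(s)\Pi_s)^{-1/2}$. Then

$$\sum_s\mu(s)B\Pi_sB'=I. \tag{4}$$

For every $u\ne0$, the vectors $\Pi_su$ span $\mathbb R^m$. Indeed, their span contains $u$, and hence every $(I-\Pi_s)u$. Taking $|s|=1$ shows that it contains each $c_i'$ with $c_iu\ne0$. Fix one such $i$, and suppose that $c_ju=0$. The projection of $u$ onto $\mathrm{span}\{c_i',c_j'\}$ is nonzero and orthogonal to $c_j'$. It is not a multiple of $c_i'$, because $c_jc_i'=1$. So the span also contains $c_j'$.

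By compactness, there is therefore a constant $c_*>0$ with

$$\sum_s\mu(s)B\Pi_suu'\Pi_sB'\ge c_*I\qquad\text{whenever }\|u\|=1. \tag{5}$$

*Step 2: the system.* Given $\alpha\in(0,1)$, choose $N\ge2$ so large that the multistep transition probabilities satisfy

$$p^{(N-1)}(t,s)\ge\alpha\mu(s),\qquad p^{(N)}(t,s)\le\mu(s)/\alpha\qquad\text{for all }s,t.$$

Let the state consist of $N$ blocks of size $m$, with embeddings $J_1,\dots,J_N$ and $J_{N+1}:=J_1$. Define $A$ and $C$ by

$$AJ_1=\alpha J_2B,\quad CJ_1=C_0,\qquad AJ_a=J_{a+1},\quad CJ_a=0\quad(2\le a\le N).$$

Use the gain $\alpha J_2B(\Gamma_sC_0)^\dagger$ in mode $s$. The $N$ blocks of the error then circulate without interacting. Once every $N$ steps, each block is multiplied by $\alpha B\Pi_s$, and the modes that it meets follow the reversible kernel $p^{(N)}$. By (4),

$$\sum_sp^{(N)}(t,s)\,\alpha^2B\Pi_sB'\le\alpha I<I.$$

Criterion (2), applied to each block, shows that the system is MS detectable.

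*Step 3: every stabilizing table is nearly determined.* Take any stabilizing table, and put $X_a=Z_{J_a}$ and $X=\sum_t\mu(t)X_2(t)$. For $2\le a\le N$, Lemma 1(ii) gives $X_{a+1}(t)\ge\sum_sp(t,s)X_a(s)$. Hence $X_1(s)\ge\alpha X$ for all $s$. One more application, from block 1 to block 2, gives matrices $K_{t,g}$ with

$$X\ge\alpha^3\sum_{t,s}\mu(t)p(t,s)B\Phi_{t,s}X\Phi_{t,s}'B',\qquad\Phi_{t,s}=I-K_{t,\sigma(s)}\Gamma_sC_0. \tag{6}$$

Scale $X$ so that its least eigenvalue is $1$. Let $u$ be a unit eigenvector for its largest eigenvalue, and let $\delta=\min\{\|X\|-1,1\}$. Then $X\ge I+\delta uu'$.

Write $\Phi_{t,s}=\Pi_s+\Delta_{t,s}$. Since $\Phi_{t,s}\Pi_s=\Pi_s$, we have $\Delta_{t,s}\Pi_s=0$. Omitting subscripts,

$$\Phi X\Phi'\ge\Pi+\Delta\Delta'+\delta(\Pi u+\Delta u)(\Pi u+\Delta u)'\ge\Pi+\tfrac\delta2\,\Pi uu'\Pi. \tag{7}$$

The last step uses $\frac12aa'\le(a+b)(a+b)'+bb'$ and $\delta\Delta uu'\Delta'\le\Delta\Delta'$. Inserting (7) in (6), and using (4) and (5), gives $1\ge\alpha^3(1+c_*\delta/2)$.

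Now let $\alpha\to1$, with an arbitrary stabilizing table for each $\alpha$. The quantities $B$, $C_0$ and $c_*$ do not depend on $\alpha$. Hence $\delta\to0$ and $X\to I$. By (6) and the first inequality in (7),

$$X\ge\alpha^3\Big(I+\sum_{t,s}\mu(t)p(t,s)B\Delta_{t,s}\Delta_{t,s}'B'\Big).$$

Therefore every $\Delta_{t,s}$ tends to zero, that is, $K_{t,\sigma(s)}\Gamma_s\to(I-\Pi_s)C_0^{-1}$.

*Step 4: counting.* Suppose that $s_1=1$. The received rows of $C_0$ have Gram matrix $I+\mathbf 1\mathbf 1'$, whose inverse is $I-\mathbf 1\mathbf 1'/(|s|+1)$. So the first column of $K_{t,\sigma(s)}$ tends to

$$c_1'-\frac1{|s|+1}\sum_{i=1}^m s_ic_i'.$$

The rows $c_i$ are linearly independent, so these $2^{m-1}$ limits are distinct. For $\alpha$ close enough to $1$, every stabilizing $\sigma$ is therefore injective on $\{s:s_1=1\}$. ∎

**Remark 1.** The systems in this proof lie near the boundary of MS detectability. The next section shows that large tables are also forced by entropy alone, regardless of the stability margin and of the sensors. □

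## 4 Number of Gains and Topological Entropy

The topological entropy of $A$ is $h(A)=\sum_\lambda\ln^+|\lambda|$, where the sum runs over the eigenvalues with multiplicity. For the given channels, define

$$\mathcal H(G)=\sup\{h(A):\ G^\star(C,A)\le G\}.$$

The supremum is over systems of all orders with $m$ sensors.

### 4.1 A single gain

The case $G=1$ includes the locally optimal estimator of [5]. For memoryless channels, the following bound is the additive limit of [11,12]. We record its Markovian version as a baseline.

**Proposition 1.** *There holds*

$$\frac12\sum_{i=1}^m\ln\frac1{1-q_i}\le\mathcal H(1)\le\frac12\sum_{i=1}^m\ln\frac1{\min\{p_i,1-q_i\}}.$$

*In particular, $\mathcal H(1)=\Theta(m)$. The two bounds agree if $p_i+q_i\ge1$ for all $i$.*

**Proof.** For the lower bound, take $C=I$ and $L_1=A=\mathrm{diag}\{a_i\}$. Then (1) is MS stable whenever $(1-q_i)a_i^2<1$ for all $i$.

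For the upper bound, delete any zero rows $C_i$ of $C$. Drive (1) by independent white noise of identity covariance, and consider the stationary solution $e=e(k)$. Put $u=\Gamma_{\gamma(k)}Ce$. Let $\Sigma_e,\Sigma_u$ be the covariances, and let $\Sigma_{e|u},\Sigma_{u|e}$ be the residual covariances of the two linear regressions.

Given the past, $e$ is known and the $\gamma_i(k)$ are independent, with means $\pi_i\in\{q_i,1-p_i\}$. Hence

$$\Sigma_{u|e}\ge\mathrm{diag}\{\mathbb E[\pi_i(1-\pi_i)(C_ie)^2]\}\ge\mathrm{diag}\{\min\{p_i,1-q_i\}\,\mathbb Eu_i^2\}>0.$$

Stationarity gives $\Sigma_e\ge A\Sigma_{e|u}A'$. In coordinates where $\Sigma_e=I$, the matrix $\Sigma_{e|u}^{-1}$ therefore dominates both $A'A$ and $I$. Weyl's inequality between eigenvalues and singular values yields

$$e^{2h(A)}\le\frac{\det\Sigma_e}{\det\Sigma_{e|u}}=\frac{\det\Sigma_u}{\det\Sigma_{u|e}}.$$

Hadamard's inequality for $\Sigma_u$ completes the proof. ∎

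### 4.2 A necessary condition for arbitrary tables

The preceding argument does not extend to several gains. Over Markovian channels, the index $\sigma(\gamma(k))$ carries information about earlier losses, and hence about the current error. We therefore keep the dependence on the mode. The next lemma reduces the problem to one time step in dimension at most $m$.

**Lemma 2.** *Suppose that $h(A)>0$ and that a $G$-table with map $\sigma$ is stabilizing. Then there exist $1\le r\le m$, a law $\nu=p(t,\cdot)$, matrices $D\in\mathbb R^{m\times r}$ and $K_1,\dots,K_G\in\mathbb R^{r\times m}$, and $r\times r$ matrices $X(s)>0$ with the following properties. Put*

$$\Phi(s)=I-K_{\sigma(s)}\Gamma_sD,\qquad R(s)=\Phi(s)X(s)\Phi(s)'.$$

*Then, with expectations over $s\sim\nu$,*

$$X(s)\le\kappa^{|s-\tilde s|}X(\tilde s)\ \text{ for all }s,\tilde s,\qquad\mathbb ER(s)=I, \tag{8}$$

$$2h(A)\le\mathbb E\ln\det X(s). \tag{9}$$

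*For memoryless channels, $X$ is constant and $\nu=\mu$.*

**Proof.** Let the columns of $J$ be a basis of the invariant subspace of $A$ for the eigenvalues of modulus greater than one. Then $AJ=J\tilde A$ with $|\det\tilde A|=e^{h(A)}$. Choose the basis so that $CJ=[D\ \ 0]$, where $D$ has full column rank $r$. With $Y=Z_J$, Lemma 1(ii) gives

$$Y(t)\ge\tilde AW(t)\tilde A',\qquad W(t)=\sum_sp(t,s)\Psi_{t,s}Y(s)\Psi_{t,s}',$$

where, for suitable matrices $K_{t,g}$,

$$\Psi_{t,s}=\tilde A^{-1}\tilde F_{t,s}=\begin{bmatrix}I-K_{t,\sigma(s)}\Gamma_sD&0\\ *&I\end{bmatrix}.$$

The term $s=0$ shows that $W(t)>0$.

For $Y>0$, write $Y^\sharp=Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}$. Then $\det Y=\det Y_{11}\det Y^\sharp$ and $Y\ge\mathrm{diag}\{0,Y^\sharp\}$. Congruence by $\Psi_{t,s}$ fixes $\mathrm{diag}\{0,Y^\sharp\}$, so

$$W^\sharp(t)\ge\sum_sp(t,s)Y^\sharp(s).$$

By concavity of $\ln\det$,

$$\ln\det Y_{11}(t)+\ln\det Y^\sharp(t)\ge2h(A)+\ln\det W_{11}(t)+\sum_sp(t,s)\ln\det Y^\sharp(s),$$

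with empty determinants equal to one. Average over $t\sim\mu$. Since $\mu$ is invariant, the terms in $Y^\sharp$ cancel, and

$$2h(A)\le\sum_t\mu(t)\Big[\sum_sp(t,s)\ln\det Y_{11}(s)-\ln\det W_{11}(t)\Big].$$

In particular, $r\ge1$. Fix a mode $t$ for which the bracket is at least $2h(A)$. Change coordinates in $\mathbb R^r$ so that $W_{11}(t)=I$, and take $X=Y_{11}$ and $K_g=K_{t,g}$. This gives (9) and $\mathbb ER=I$. The remaining assertions follow from Lemma 1(i). ∎

The next lemma is the main estimate. It says that a table can cancel the error with very high reliability in only $O(\ln(mG))$ directions.

**Lemma 3.** *In the setting of Lemma 2, let $\lambda_1(s)\ge\dots\ge\lambda_r(s)$ be the eigenvalues of $X(s)$, and let $\ell=\lceil(2/\eta)\ln(2mG)\rceil$. Then $\lambda_1(s)\le\kappa^{2m}$ for all $s$, and*

$$\mathbb E\ln^+\lambda_j(s)=O\big(\ell\ln(em/j)\big),\qquad\ell\le j\le r.$$

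**Proof.** See the Appendix. ∎

**Theorem 2.** *There is a constant $c_1$, depending only on $\eta$, such that every system with a stabilizing $G$-table satisfies*

$$h(A)\le c_1\,m\ln(2mG).$$

**Proof.** We may assume that $h(A)>0$. By (9) and Lemma 3,

$$2h(A)\le\sum_{j=1}^r\mathbb E\ln^+\lambda_j(s)\le2\ell m\ln\kappa+O(\ell)\sum_{j=1}^m\ln\frac{em}j.$$

The last sum is at most $2m$. ∎

### 4.3 A sufficient condition

We use the single-channel result of [9] and [10, Lemma 5.4] in the following form. If $(c,A)$ is observable, $c$ has one row, and $0\le\varepsilon<e^{-2h(A)}$, then some $Z>0$ satisfies

$$Z>AZA'-(1-\varepsilon)AZc'(cZc')^{-1}cZA'. \tag{10}$$

Our construction encodes a few outputs across the $m$ sensors and stores decoders for only a small family of arrival patterns. Linear coding of measurements against packet loss is a known device; see, for example, [13].

Let $\mathrm{mult}(A)$ be the largest geometric multiplicity of an eigenvalue of modulus at least one, or zero if there is none.

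**Theorem 3.** *Suppose that*

$$\rho(A)\le e^{\eta m/64},\qquad k:=\mathrm{mult}(A)+\frac{32\,h(A)}{\eta m}\le\frac{\eta m}4. \tag{11}$$

*Then there is a matrix $C\in\mathbb R^{m\times n}$ with $G^\star(C,A)\le1+m(4/\eta)^k$.*

**Proof.** If $\rho(A)<1$, the zero gain suffices. Otherwise put $b=\eta m/16$ and $\varepsilon=e^{-2b}$.

*Step 1: reduction to at most $k$ outputs.* Up to similarity, $A$ is the direct sum of a Schur stable matrix and $\mathrm{mult}(A)$ companion matrices. Each real irreducible factor of their characteristic polynomials contributes entropy at most $2\ln\rho(A)\le b/2$.

For each companion matrix, collect these factors into groups, closing a group as soon as its entropy reaches $b/2$. Every group has entropy less than $b$. The total number $k_0$ of groups is at most $\mathrm{mult}(A)+2h(A)/b=k$.

The companion matrix of a product is similar to a block triangular matrix whose diagonal blocks are the companion matrices of the factors. Thus $A$ has a block triangular form with one stable block, possibly empty, and $k_0$ companion blocks of entropy less than $b$.

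Each companion block is observable from one output. Apply (10) to it, with the gain $AZc'(cZc')^{-1}$. For the stable block, use a Lyapunov matrix and no output. As in [5, Theorem 5], a block diagonal scaling makes the off-diagonal blocks of $A$ arbitrarily small. We obtain $C_0\in\mathbb R^{k_0\times n}$, $L_0$ and $Z>0$ such that, with $F=A-L_0C_0$,

$$Z>\beta AZA'+(1-\beta)FZF' \tag{12}$$

for $\beta=0$ and $\beta=\varepsilon$, and hence for all $\beta\in[0,\varepsilon]$.

*Step 2: a small family of decoding sets.* A uniformly random $k_0$-subset of the sensors lies in a given set of size at least $\eta m/2$ with probability at least $(\eta/4)^{k_0}$. Draw $\lfloor m(4/\eta)^{k_0}\rfloor$ such subsets independently. The probability that some set of size at least $\eta m/2$ contains none of them is at most $2^me^{-(m-1/8)}<1$. Fix a family $\mathcal F$ for which this does not happen.

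*Step 3: the table.* Let $V$ be an $m\times k_0$ Vandermonde matrix with distinct nodes, and put $C=VC_0$. For $S\in\mathcal F$, let $V_S$ be the invertible submatrix formed by the rows in $S$. Store the gain whose columns in $S$ form $L_0V_S^{-1}$ and whose other columns vanish.

In mode $s$, use one of these gains whose set $S$ has been fully received. Then $F_s=F$. If there is no such set, use the zero gain, so that $F_s=A$.

The second case requires $|s|<\eta m/2$. By the Chernoff bound, its probability under each $p(t,\cdot)$ is at most $e^{-\eta m/8}=\varepsilon$. Hence (12) gives (2) with $Z(t)=Z$. ∎

**Remark 2.** Conditions (11) are necessary up to constants. Every MS detectable system satisfies $\ln^+\rho(A)=O(m)$ by [5, Theorem 4]. It satisfies $h(A)=O(m^2)$ by Theorem 2 with $G=2^m$, and $\mathrm{mult}(A)\le m$ by ordinary detectability. □

**Corollary 1.** *(i) There is a constant $c_2>0$, depending only on $\eta$, such that*

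$$c_2\,m\ln(2+G/m)\le\mathcal H(G)\le c_1\,m\ln(2mG),\qquad1\le G\le2^m.$$

*In particular, $\mathcal H(G)=\Theta(m\ln G)$ for $m^{1+\epsilon}\le G\le2^m$, with constants depending on $\eta$ and $\epsilon>0$.*

*(ii) If $\mathrm{mult}(A)=1$ and (11) holds, then*

$$\frac{1}{2m}\,e^{h(A)/(c_1m)}\le\min_CG^\star(C,A)\le1+m\,(4/\eta)^{1+32h(A)/(\eta m)}.$$

**Proof.** Everything except the lower bound in (i) is immediate from Theorems 2 and 3. If $G\le1+m(4/\eta)^2$ or $m\le8/\eta$, then $\ln(2+G/m)=O(1)$ and Proposition 1 applies. Otherwise

$$k=\min\Big\{\log_{4/\eta}\frac{G-1}m,\ \frac{\eta m}4\Big\}$$

is at least $2$, and $k=\Omega(\ln(2+G/m))$ because $G\le2^m$. Apply Theorem 3 to a diagonal matrix with distinct eigenvalues close to $1$ and entropy $\eta m(k-1)/32$. ∎

### 4.4 Small tables over memoryless channels

By Corollary 1, for large $m$, tables of linear size can exceed $\mathcal H(1)$ by any prescribed constant factor. For memoryless channels, we show that slightly smaller tables gain nothing to first order.

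Alon and Füredi [14] proved that $m$ hyperplanes are needed to cover all vertices of $\{0,1\}^m$ but one while missing that vertex. We need a version for thin slabs, which we derive from their polynomial argument.

**Lemma 4.** *Let $f_1,\dots,f_G$ be affine functions on $\mathbb R^m$ with $f_g(0)=1$, and let $\varepsilon_0=((2G+2)!)^{-\lceil\log_2m\rceil}$. Then every $s\in\{0,1\}^m$ is within Hamming distance $G$ of a vertex $z$ such that $|f_g(z)|\ge\varepsilon_0$ for all $g$.*

**Proof.** See the Appendix. ∎

**Theorem 4.** *Suppose that the channels are memoryless and $G\le m/\ln^3(2m)$. Then*

$$\mathcal H(G)=\frac12\sum_{i=1}^m\ln\frac1{p_i}+O\big(m^{2/3}G^{1/3}\ln(2m)\big).$$

*In particular, for fixed $\eta$, $\mathcal H(G)/\mathcal H(1)\to1$ if $G=o(m/\ln^3m)$.*

**Proof.** The lower bound is Proposition 1. For the upper bound, apply Lemma 2. Here $X$ is constant, with eigenvalues $\lambda_1\ge\dots\ge\lambda_r$.

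*Step 1: the largest eigenvalues.* Let $u$ be a unit eigenvector for $\lambda_1$, and put $f_g(z)=1-u'K_g\Gamma_zDu$. By (8),

$$1\ge\lambda_1\,\mathbb Ef_{\sigma(s)}(s)^2.$$

Let $\mathcal U$ be the set of vertices at which all $|f_g|\ge\varepsilon_0$. By Lemma 4, the balls of radius $G$ around $\mathcal U$ cover the cube. The ball around $z$ has measure at most $(\kappa(m+1))^G\mu(z)$. Hence $\mu(\mathcal U)\ge(\kappa(m+1))^{-G}$, and

$$\ln^+\lambda_1=O(G\ln^2(2m)).$$

In Lemma 3 we now have $\ell=O(\ln(2m))$. Put $\tau=1/(m\max\{1,\lambda_\ell\})$, or $\tau=1/m$ if $\ell>r$. That lemma gives $\ln(1/\tau)=O(\ln^2(2m))$. With $W=X^{-1}$, inequality (9) becomes

$$2h(A)\le-\ln\det(W+\tau I)+\sum_j\ln(1+\tau\lambda_j)\le-\ln\det(W+\tau I)+O(G\ln^3(2m)). \tag{13}$$

*Step 2: comparison with one gain.* Replace $D$ by $DX^{1/2}$ and $K_g$ by $X^{-1/2}K_g$. Then $W=\mathbb E\,\Phi\Phi'$. By rescaling the columns of the $K_g$, we may assume that the rows of $D$ have unit length. A zero row is replaced by any unit row, with the corresponding columns of the $K_g$ set to zero.

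Put $\chi_i=(s_i-q_i)/\sqrt{p_iq_i}$. Then $\Phi(s)=N_{\sigma(s)}\Xi(s)$, where

$$N_g=\big[\,I-K_g\mathrm{diag}\{q_i\}D,\ \ -K_g\mathrm{diag}\{\sqrt{p_iq_i}\}\,\big],\qquad\Xi=\begin{bmatrix}I\\ \mathrm{diag}\{\chi_i\}D\end{bmatrix}.$$

Completing the square in $K_g$ gives

$$N_gN_g'\ge W_0:=\big(I+D'\mathrm{diag}\{q_i/p_i\}D\big)^{-1}.$$

Clearly $W_0\le I$. Sylvester's determinant identity and Hadamard's inequality give $\det W_0\ge\prod_i(1+q_i/p_i)^{-1}=\prod_ip_i$.

*Step 3: conditioning on the gain.* Let $\mu_g=\Pr\{\sigma(s)=g\}$, omit unused indices, and write $\mathbb E_g$ for expectation given $\sigma(s)=g$. The functions $\chi_i$ and $\chi_i\chi_j$ with $i<j$ are orthonormal. Bessel's inequality for the function $\mathbf 1_{\{\sigma=g\}}/\mu_g$ gives

$$\sum_i(\mathbb E_g\chi_i)^2+\sum_{i<j}(\mathbb E_g\chi_i\chi_j)^2\le\frac1{\mu_g}.$$

Also $\chi_i^2-1=(p_i-q_i)\chi_i/\sqrt{p_iq_i}$. Since $D$ has unit rows, it follows that $\|\mathbb E_g\Xi\Xi'-I\|_F^2=O(1/\mu_g)$.

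For $\delta\in(0,1/2]$, the number $k_g$ of eigenvalues of $\mathbb E_g\Xi\Xi'$ below $1-\delta$ is therefore $O(1/(\mu_g\delta^2))$. So $W_g=\mathbb E_g\Phi\Phi'$ dominates $(1-\delta)W_0$ after adding a positive semidefinite matrix of rank at most $k_g$. By eigenvalue interlacing, together with $W_0\le I$ and $\tau\le1$,

$$\det(W_g+\tau I)\ge\tau^{k_g}(1-\delta)^m\det W_0.$$

Now $W=\sum_g\mu_gW_g$ and $\sum_g\mu_gk_g=O(G/\delta^2)$. Concavity of $\ln\det$ and (13) yield

$$2h(A)\le\sum_i\ln\frac1{p_i}+O\big(\delta m+G\delta^{-2}\ln^2(2m)+G\ln^3(2m)\big).$$

The choice $\delta=\frac12(G\ln^3(2m)/m)^{1/3}$ proves the theorem. ∎

## 5 Illustrative Example

Take $m=20$ channels with $p_i=q_i=0.45$, and let $A=90I_2$. Then

$$2h(A)=4\ln90>17.9,\qquad 20\ln(1/0.45)<16.$$

By Proposition 1, no choice of $C$ admits a single stabilizing gain. In particular, every decoupled estimator fails.

Now let $C$ be any matrix whose rows are pairwise linearly independent. For each pair $S$ of sensors, store the gain with columns $AC_S^{-1}$ in $S$ and zeros elsewhere. Add the zero gain, for a total of $191$ gains. The error in (1) is annihilated whenever two packets arrive.

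Whatever the previous mode, each packet arrives with probability at least $0.45$. Fewer than two arrive with probability at most

$$0.55^{20}+20\cdot0.45\cdot0.55^{19}<1.12\times10^{-4}.$$

Since $90^2\cdot1.12\times10^{-4}<1$, condition (2) holds with $Z(t)=I$. Thus $191$ gains suffice, while the full table has $1{,}048{,}576$ entries.

## 6 Conclusion

For estimators whose gain depends on the current arrival pattern, exponential tables can be necessary for stability itself. The worst case is exactly $2^{m-1}$ gains. With rates bounded away from $0$ and $1$, the tolerable entropy grows from $\Theta(m)$ for one gain to $\Theta(m^2)$ for the full table, and it is $\Theta(m\ln G)$ once $G\ge m^{1+\epsilon}$.

For smaller tables, the bounds of Corollary 1 differ by a factor of at most $O(\ln m)$. Theorem 4 closes this gap for memoryless channels when $G\le m/\ln^3(2m)$. We have not determined the exact order for $G$ near $m$, nor whether an analogue of Theorem 4 holds for channels with memory.

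## Appendix

**Proof of Lemma 3.** Since $R(0)=X(0)$ and $\nu(0)\ge\kappa^{-m}$, the identity $\mathbb ER=I$ gives $X(0)\le\kappa^mI$. By (8), $X(s)\le\kappa^{2m}I$ for all $s$.

For the second assertion, we show that a gain with $\ell$ large independent columns works for at most one arrival pattern on those columns. This is a quantitative form of Odlyzko's counting argument [15]. The columns that are large depend on $X(s)$, so we select them at random with slowly varying weights, as in the exponential mechanism of [16].

*Step 1: notation.* Let $d_i$ be the rows of $D$, and put

$$v_i(s)=(d_iX(s)d_i')^{1/2},\qquad B_g(s)=K_g\,\mathrm{diag}\{v_i(s)\}.$$

Write $DX(s)^{1/2}=\mathrm{diag}\{v_i(s)\}U(s)$, where $U(s)$ has unit rows. Then

$$X(s)^{1/2}=\Phi(s)X(s)^{1/2}+B_{\sigma(s)}(s)\Gamma_sU(s).$$

Call $s$ *good* if $\mathrm{tr}\,R(s)\le m^2$. By Markov's inequality, $s$ is good with probability at least $1-1/m$. Since $\|U(s)\|\le\sqrt m$, a good $s$ satisfies

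$$\lambda_j(s)^{1/2}\le m+\sqrt m\;\mathrm{sv}_j(B_{\sigma(s)}(s)). \tag{14}$$

For an $\ell$-subset $S$ of the sensors, define, for all $g$ and all $s$,

$$\psi_g(S,s)=\min\{\|B_g(s)x\|:\ \|x\|=1,\ \mathrm{supp}\,x\subseteq S\}.$$

By (8), changing at most $\ell$ bits of $s$ changes each $v_i$, and hence each $\psi_g(S,\cdot)$, by a factor of at most $\kappa^{\ell/2}$. An *$S$-subcube* is the set of all modes with prescribed values outside $S$. Put $\Lambda=2m\kappa^{\ell/2}$.

*Step 2: one point per subcube.* Let

$$\mathcal B_{g,S}=\{s\text{ good}:\ \sigma(s)=g,\ \psi_g(S,s)>\Lambda\}.$$

This set meets each $S$-subcube in at most one point. Suppose that $s\ne\tilde s$ were two such points. Then

$$(\Phi(\tilde s)-\Phi(s))X(s)^{1/2}=B_g(s)(\Gamma_s-\Gamma_{\tilde s})U(s).$$

By goodness and (8), the left side has Frobenius norm at most $m\kappa^{\ell/2}+m\le\Lambda$. The nonzero rows of $(\Gamma_s-\Gamma_{\tilde s})U(s)$ are indexed by elements of $S$, and at least one has unit length. The right side therefore has Frobenius norm at least $\psi_g(S,s)>\Lambda$, a contradiction.

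*Step 3: averaging over $S$.* Define $\theta>0$ by $\kappa^\theta=(1-\eta)^{-1/2}$, and put

$$T_g(s)=\sum_{|S|=\ell}\max\{\psi_g(S,s),\Lambda\}^\theta,\qquad w_g(S,s)=\frac{\max\{\psi_g(S,s),\Lambda\}^\theta}{T_g(s)}.$$

On an $S$-subcube, $w_g(S,\cdot)$ varies by a factor of at most $\kappa^{\theta\ell}=(1-\eta)^{-\ell/2}$. Each point of the subcube has conditional probability at most $(1-\eta)^\ell$. Step 2 thus gives

$$\mathbb E\big[w_g(S,s)\mathbf 1_{\mathcal B_{g,S}}(s)\big]\le(1-\eta)^{\ell/2}\,\mathbb Ew_g(S,s).$$

Sum over $S$ and $g$, using $\sum_Sw_g(S,s)=1$ and the definition of $\ell$:

$$\mathbb E\Big[\mathbf 1_{\{s\text{ good}\}}\sum_{S:\ \psi_{\sigma(s)}(S,s)>\Lambda}w_{\sigma(s)}(S,s)\Big]\le G(1-\eta)^{\ell/2}\le\frac1{2m}.$$

Hence, outside an event of probability at most $2/m$, the mode $s$ is good and the sets with $\psi_{\sigma(s)}(S,s)\le\Lambda$ carry at least half of the weight. For such $s$,

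$$T_{\sigma(s)}(s)\le2\binom m\ell\Lambda^\theta. \tag{15}$$

*Step 4: singular values.* Fix such an $s$, write $B=B_{\sigma(s)}(s)$, and let $\ell\le j\le r$. We use the maximal volume argument of [17].

Let $V\in\mathbb R^{m\times j}$ contain the leading $j$ right singular vectors of $B$. Choose a set $J$ of $j$ rows that maximizes $|\det V_J|$. By Cramer's rule, all entries of $VV_J^{-1}$ have modulus at most one. Thus $\|V_J^{-1}\|=\|VV_J^{-1}\|\le m$. For $x$ supported in $J$,

$$\|Bx\|\ge\mathrm{sv}_j(B)\|V'x\|\ge\mathrm{sv}_j(B)\|x\|/m.$$

Every $\ell$-subset $S$ of $J$ therefore has $\psi_{\sigma(s)}(S,s)\ge\mathrm{sv}_j(B)/m$. By (15),

$$\Big(\frac{\mathrm{sv}_j(B)}{m\Lambda}\Big)^\theta\le2\binom m\ell\Big/\binom j\ell\le2\Big(\frac{em}j\Big)^\ell.$$

Since $\ln(m\Lambda)=O(\ell)$, inequality (14) gives $\ln^+\lambda_j(s)=O(\ell\ln(em/j))$. The exceptional event adds at most $(2/m)\cdot2m\ln\kappa=O(1)$ to the expectation. ∎

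**Proof of Lemma 4.** Put $M=(2G+2)!$. We first prove a claim in low dimension.

*Claim.* Let $k\le2G$, and let $\phi_1,\dots,\phi_G$ be affine on $\mathbb R^k$ with $|\phi_g(0)|\ge a>0$. Then some $x\in\{0,1\}^k$ with at most $G$ zero coordinates satisfies $|\phi_g(x)|\ge a/M$ for all $g$.

Let $\mathcal V_g$ be the set of vertices where $|\phi_g|<a/M$. Suppose that $0$ lies in its affine hull. Then $0=\sum_j\alpha_jx_j$ with $\sum_j\alpha_j=1$, for at most $k+1$ affinely independent points $x_j\in\mathcal V_g$. Cramer's rule for a nonsingular $0/1$ subsystem gives $|\alpha_j|\le(k+1)!$, so $\sum_j|\alpha_j|\le M$. This implies $|\phi_g(0)|<a$, a contradiction.

Consequently, for each $g$ there is an affine function that vanishes on $\mathcal V_g$ and equals one at $0$. On the cube, the product of these functions is a nonzero multilinear polynomial of degree at most $G$ in the variables $y_i=1-x_i$. Take an inclusion-minimal monomial with nonzero coefficient. Set its variables to one and all others to zero. The product is nonzero at this point, so the point lies in no $\mathcal V_g$. It has at most $G$ coordinates with $x_i=0$, which proves the claim.

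Now fix $s$. We construct vertices $z^{(j)}$, supported within $\mathrm{supp}\,s$, with two properties:

- $|f_g(z^{(j)})|\ge M^{-j}$ for all $g$;
- $\mathrm{supp}\,s\setminus\mathrm{supp}\,z^{(j)}$ is a disjoint union of at most $G$ blocks, each of size at most $\lceil m/2^j\rceil$.

Start from $z^{(0)}=0$, with a single block. Given $z^{(j)}$, split each block as evenly as possible. This gives parts $S_1,\dots,S_k$ with $k\le2G$. Apply the claim to

$$\phi_g(x)=f_g\Big(z^{(j)}+\sum_{i=1}^kx_i\mathbf 1_{S_i}\Big),$$

and put $z^{(j+1)}=z^{(j)}+\sum_ix_i\mathbf 1_{S_i}$ for the resulting $x$. At most $G$ parts remain missing, so both properties hold for $j+1$.

At $j=\lceil\log_2m\rceil$ every block has size at most one. Hence $z=z^{(j)}$ is within distance $G$ of $s$ and satisfies $|f_g(z)|\ge\varepsilon_0$ for all $g$. ∎
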